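\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bn}{\mathrm{BN}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\st}[1]{\textsf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Building Nim is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In {\sc building nim}, introduced by Duch\^ene, Dufour, Heubach and Larsson, two players take turns adding one token to one of several stacks. When the tokens run out, they play {\sc nim} on the result. A single Nim-sum decides the second stage, so one might hope for a simple rule for the first stage as well. We show that deciding the winner from a given {\sc building} position is PSPACE-complete, when the number of stacks is part of the input and the heights and the number of unused tokens are written in unary. This remains true if the number of stacks is odd, the current Nim-sum is $0$, and all but three stacks are matched in pairs of equal height. It also holds in mis\`ere play. In contrast, we prove that every position with an unused token has Grundy value at most $2$, which answers a question of the four authors.

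\medskip
\noindent{\bf Keywords}: Combinatorial game, Nim, PSPACE-completeness, Grundy value

\noindent{\bf 2020 Mathematics Subject Classification}: 91A46, 68Q17

\section{Introduction}

Few games are understood as completely as {\sc nim}. A move removes any positive number of tokens from one stack, and a player who has no move loses. Write $\oplus$ for the \emph{Nim-sum}, that is, binary addition without carries.

\begin{theorem}[Bouton \cite{Bouton}]\label{bouton}
The player to move loses the {\sc nim} position $(s_1,\dots,s_\ell)$ if and only if $s_1\oplus\cdots\oplus s_\ell=0$. If some $s_i\ge2$, the same criterion holds in mis\`ere play, where a player who has no move wins.
\end{theorem}

Duch\^ene, Dufour, Heubach and Larsson \cite{DDHL} asked what happens when the players first have to set up the position. Their game {\sc building nim}, $\bn(n,\ell)$, begins with $\ell$ empty stacks and $n$ unused tokens, and has two stages.
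\begin{itemize}
\item During {\sc building}, a move puts one unused token on any stack.
\item Once no unused token remains, the players go on alternating under the rules of {\sc nim}.
\end{itemize}
We call the first player P1 (she) and the second P2 (he). A position is written $(s;r)$, where $s=(s_1,\dots,s_\ell)$ lists the heights and $r$ counts the unused tokens. When $n$ is even, P2 places the last token, and he wins exactly when he leaves Nim-sum $0$. The game is related to the sequential compounds of \cite{SU} and is an example of the switch operators of \cite{DHLP}. Its first stage is a well-tempered scoring game in the sense of \cite{Johnson}.

The results of \cite{DDHL} concern the empty board. There P2 wins easily unless $n$ is even and $\ell$ is odd. In that case the authors determined the winner for $\ell=3$ and $\ell=5$, and conjectured that for all odd $\ell\ge5$, P1 wins once $n>\ell+3$. They also looked for a general strategy. Playing on a tallest or a shortest stack often sufficed in their examples, though not always. Finally, they found only the Grundy values $0$, $1$ and $2$ in their computations, and asked whether this is a general fact.

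We study arbitrary {\sc building} positions and prove the following.
\begin{enumerate}
\item Every position with $r\ge1$ has Grundy value at most $2$, and at most $1$ if P2 is to move.
\item Deciding the winner of $(s;r)$ is PSPACE-complete, when $\ell$ is part of the input and all numbers are written in unary. This holds already for even $n$ and odd $\ell$.
\end{enumerate}
These are Theorems~\ref{grundy} and~\ref{main}. The second is the main result. It shows that, unless $\mathrm{P}=\mathrm{PSPACE}$, no algorithm plays {\sc building} perfectly from all positions in time polynomial in the numbers of tokens and stacks.

Some relatives of {\sc nim} are known to be hard. Burke and George \cite{BG} obtained PSPACE-hardness by putting the stacks on a graph that restricts the next move. Morris \cite{Morris} proved that sums of individually easy partizan games are PSPACE-complete. The closest result to ours is that of Burke, Ferland, Huntemann and Teng \cite{BFHT}, who showed that sums of superstars are NP-hard. Their players also compete over a final Nim-sum, but each component has its own list of options, and the nimbers have one binary digit for each clause of a formula. In {\sc building nim} there is no graph, every stack offers the same single move to both players, and the heights in our reduction have only logarithmically many digits. We encode the formula in the number of moves that P1 needs to force a mismatch.

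We begin by describing the Nim-sum in terms of individual tokens.

\section{Basic strategies and color facts}

For a nonzero integer $h$, let $\nu(h)$ be the exponent of the largest power of $2$ dividing $h$. Give the $h$th token of a stack the \emph{color} $\nu(h)$, so that each stack reads $0,1,0,2,0,1,0,3,\dots$ from the bottom. A stack of height $x$ \emph{shows} the color $\nu(x+1)$ of its next token. The first fact below is the familiar passage from binary digits to the Gray code; compare (NS3) in \cite{DDHL}.

\begin{lemma}[Color facts]\label{facts}
The following hold.
\begin{enumerate}
\item[(CF1)] The Nim-sum is $0$ if and only if every color occurs on an even number of tokens.
\item[(CF2)] A stack shows $0$ if and only if its height is even. In particular, consecutive tokens of a stack have different colors.
\item[(CF3)] Stacks of heights $x\ne z$ show the same color if and only if $\nu(x+1)<\nu(x-z)$.
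\end{enumerate}
\end{lemma}

\begin{proof}
Adding a token of color $i$ changes the Nim-sum by $2^{i+1}-1$. No nonempty set of these numbers has Nim-sum $0$, which gives (CF1). Fact (CF2) is immediate. For (CF3), put $j=\nu(x-z)$. If $\nu(x+1)<j$, then $\nu(z+1)=\nu(x+1)$. Otherwise $2^j$ divides both $x+1$ and $z+1$, and $2^{j+1}$ divides exactly one of them.
\end{proof}

A \emph{round} is a move of P1 followed by a move of P2. The \emph{copying game of length $m$} on $s$ consists of $m$ rounds of {\sc building}, in each of which P2 must add a token of the color that P1 has just added. P1 wins if at some point he cannot do so, and otherwise P2 wins. The roles resemble those in Ehrenfeucht's games \cite{Ehr}. By (CF2), a stack receives at most one token per round of the copying game.

If P1 has enough threats in reserve, much like ko threats in Go, then P2 has to copy.

\begin{lemma}\label{copy}
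Suppose that $s$ has Nim-sum $0$ and that three different colors are each shown by at least $2m$ stacks. Then P1, moving first, wins $(s;2m)$ if and only if she wins the copying game of length $m$ on $s$.
\end{lemma}

\begin{proof}
If P2 can copy for $m$ rounds, he wins by (CF1). Otherwise P1 can force a round in which two different colors are played. Let $D$ be the set of colors that occur an odd number of times. Its size is even after every round, and is $2$ after this one. From now on, if $|D|=2$, then P1 plays one of the three given colors that is not in $D$; an untouched stack still shows it. If $|D|\ge4$, she moves arbitrarily. Either way $|D|\ge3$ after her move and $|D|\ge2$ after his. So the final Nim-sum is not $0$.
\end{proof}

Call a residue class \emph{odd} if an odd number of stacks have their height in it. The next lemma lets P1 exploit any odd nonzero class. What matters in the bound is that the distance $d$ has coefficient $1$ and that empty stacks are not counted.

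\begin{lemma}\label{odd}
Suppose that at most $p$ stacks are nonempty, and that the class of $x$ modulo $2^{j+1}$ is odd and nonzero, where $j\ge0$. Let $d$ be the least positive integer with $2^j\mid x+d$. Then P1 can win the copying game within $d+(j+1)(p+j)$ rounds.
\end{lemma}

\begin{proof}
Suppose first that $d=1$. The class then consists either of the stacks showing $j$, with $j\ge1$, or of the stacks showing a color greater than $j$. In both cases some positive color is shown by an odd number of stacks. P1 plays this color repeatedly. By (CF2), each round lowers the number of stacks showing it by two, so she wins within $(p+1)/2$ rounds.

This covers $j=0$, and we use induction on $j$. Let $d>1$, so that $j\ge1$. For $0\le i<d$, let $V_i$ be the class of $x+i$ modulo $2^j$. These classes are distinct, and they are nonzero for $i\ge1$.

P1 plays in phases $i=0,\dots,d-2$. Phase $i$ begins with an odd nonzero class $U_i\subset V_i$ modulo $2^{j+1}$, where $U_0$ is the given class. She plays on stacks in $U_i$ until $U_i+1$ is odd, which may be the case at once. An answer inside $U_i$ lowers the size of $U_i$ by two, and the first answer outside $U_i$ ends the phase. If $V_{i+1}$ is odd at the beginning or at the end of phase $i$, she \emph{breaks off}. Otherwise the phase is \emph{completed}, and she takes for $U_{i+1}$ the half of $V_{i+1}$ other than $U_i+1$. This half is odd.

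In a completed phase the parity of $V_{i+1}$ is unchanged, and by (CF2) no stack leaves $V_{i+1}$. So the last answer of P2 also lies in $V_i$. Hence the phase only moves stacks from $V_i$ to $V_{i+1}$, and at most one of them enters $U_{i+1}$. If $U_i$ originally contained $n_i$ stacks, then phase $i$ lasts at most $1+n_i/2$ rounds. Phases $0,\dots,i$ therefore last at most $i+1+p/2$ rounds in all. Only the last answer of a phase can use an empty stack, and only in phase $0$ or in a phase that is broken off. So at most $p+2$ stacks are nonempty afterwards.

If P1 breaks off in phase $i$, she applies the induction hypothesis to $V_{i+1}$, whose distance is at most $d-i-1$. She wins within a total of
\[
d+p/2+j(p+j+1)\le d+(j+1)(p+j)
\]
rounds. If all phases are completed, she applies the first paragraph to $U_{d-1}$. The total is then at most $d-1+p/2+(p+3)/2$, which is also within the bound.
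\end{proof}

\section{Main results}

We first settle the question on Grundy values. Recall that the Grundy value $\G$ of a position is the least nonnegative integer that is not the value of one of its options, and that $\G(s;0)$ is the Nim-sum of $s$.

\begin{theorem}\label{grundy}
Let $(s;r)$ be a position of $\bn(n,\ell)$ with $r\ge1$.
\begin{enumerate}
\item If $n$ is odd, then $\G(s;r)=0$ for odd $r$ and $\G(s;r)=1$ for even $r$.
\item If $n$ is even, then $\G(s;r)\le1$ for odd $r$ and $\G(s;r)\le2$ for even $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $r=1$, the value of every option has the parity of $n$. This gives both statements for $r=1$, and (1) follows at once by induction.

Let $n$ be even and use induction on $r$. For even $r$, all options have value at most $1$, so $\G(s;r)\le2$. Let $r\ge3$ be odd, and suppose that $\G(s;r)\ge2$. Then a token on one stack leads to value $0$, and a token on another leads to value $1$. Placing both tokens gives a common option of these two positions, so its value is neither $0$ nor $1$. This contradicts the statement for $r-2$.
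\end{proof}

Although the values are small, it is hard to recognize the value $0$.

\begin{theorem}\label{main}
Given a position $(s;r)$ of {\sc building nim}, with $\ell$ part of the input and all numbers written in unary, it is PSPACE-complete to decide whether the player to move wins. This remains true for the positions in which
\begin{enumerate}
\item P1 is to move, $r$ is even, and $r<\ell$;
\item the Nim-sum of $s$ is $0$;
\item all but three stacks are matched in pairs of equal height.
\end{enumerate}
For these positions $n$ is even and $\ell$ is odd. Both statements also hold in mis\`ere play.
\end{theorem}

Here is the idea of the proof. Two unmatched stacks, the \emph{front}, will show the same colors for a long time and then two different colors, which we call their \emph{types}. P1 wants to drive the front to that point, and she has few rounds to spare. On the way it meets matched pairs that show the same colors. Before she can advance an unmatched stack of some type, she must spend one round on each pair of that type in her way. P2 then chooses a stack of another type to accompany hers. Thus P1 pays a toll, and both players make choices.

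The pairs that she has cleared stay behind, one token higher than before, and record what she paid. Since the low colors repeat periodically, these pairs show the same colors as the front once more near the end of the game, and they are in her way again. The first encounter will set the variables of a formula and the second will test its clauses. Lemma~\ref{odd} punishes P2 if he answers on a stack whose colors diverge too early.

We describe the tolls first. Let $\Phi$ be a quantified Boolean formula in prenex form whose matrix is a conjunction of $c\ge1$ clauses, each with exactly three literals, repetitions allowed. Deciding whether such a formula is true is PSPACE-complete \cite{SM,Stock}. Let $u$ be the number of existential variables, and put
\[
S=(u+5)c,\qquad N=S+2 .
\]
We form a sequence of \emph{stations}, numbered $1,\dots,J$, in two parts.
\begin{itemize}
\item Part I treats the variables in the order of quantification. A universal variable begins with stations \st{A1}, \st{A2}, and an existential variable with \st{E1}, \st{E2}. In both cases there follow a station \st{B} and one station \st{W} (write) for each occurrence of the variable. A single station \st{Z} closes Part I.
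\item Part II has, for each clause, stations \st{C1}, \st{C2}, \st{C3}, followed by one station \st{R} (read) for each of its three literals.
\end{itemize}
The stations \st{W} and \st{R} that belong to the same occurrence are \emph{partners}.

There are infinitely many types, four of which are named $T$, $F$, $X$ and $M$. Table~\ref{tolls} lists their tolls, all of which are at most $N$. A type that is not listed at a station has toll $0$ there.

\begin{table}[ht]
\centering
\begin{tabular}[t]{l|ccc}
Part I & $T$ & $F$ & $X$\\ \hline
\st{A1} & $N$ & $0$ & $0$\\
\st{A2} & $0$ & $N$ & $0$\\
\st{E1} & $0$ & $0$ & $N$\\
\st{E2} & $c$ & $c$ & $0$\\
\st{B} & $v^+$ & $v^-$ & $N$\\
\st{W}, positive occurrence & $0$ & $1$ & $N$\\
\st{W}, negative occurrence & $1$ & $0$ & $N$\\
\st{Z} & $0$ & $N$ & $0$
\end{tabular}
\qquad
\begin{tabular}[t]{l|cccc}
Part II & $T$ & $F$ & $X$ & $M$\\ \hline
\st{C1} & $N$ & $0$ & $0$ & $0$\\
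\st{C2} & $0$ & $0$ & $0$ & $N$\\
\st{C3} & $2$ & $0$ & $N$ & $0$\\
\st{R} & $0$ & $0$ & $N$ & $w$
\end{tabular}
\medskip
\caption{The tolls. Here $v^+$ and $v^-$ count the positive and negative occurrences of the variable, and $w$ is the toll that P1 paid at the partner station.}\label{tolls}
\end{table}

In the \emph{toll game}, the front is a set of two types. At each station in turn, P1 picks a type of the front and pays its toll. P2 names a different type, and these two form the next front. The front may not contain $M$ on arrival at a station of Part I. P1 wins if she pays at most $S$ in total.

\begin{lemma}\label{toll}
If $\Phi$ is true, then P1 wins the toll game from every permitted initial front. If $\Phi$ is false, then P2 wins from the front $\{T,F\}$, naming only types listed at the current station.
\end{lemma}

\begin{proof}
P1 may always pick again the type that she picked last. Suppose that she picks $T$ at the stations \st{B} and \st{W} of a variable, or picks $F$ at all of them. We then call the variable true or false, respectively. She pays $v^++v^-$ in either case, which makes $3c$ over all variables. At a station \st{W} she pays $1$ if the literal is false and $0$ otherwise. At the stations \st{C3} and \st{R} of a clause, keeping $T$ therefore costs $2$, and keeping $M$ costs the number of false literals.

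Let $\Phi$ be true. If the front ever contains an unnamed type, or contains $F$ in Part II, then P1 keeps that type and pays nothing further. Until then she plays as follows. At \st{A1}, \st{A2}, \st{E1}, \st{Z}, \st{C1} and \st{C2}, only one type has a positive toll, and she avoids it. At \st{E2} she picks $X$ if she can. Otherwise the front is $\{T,F\}$, and she picks the value given by a strategy that verifies $\Phi$ (or either value, if she has picked $X$ at an earlier \st{E2}). At \st{B} and \st{C3} she picks a type other than $X$, her previous type if possible, and keeps it through the stations \st{W} or \st{R} that follow.

If she never picks $X$ at \st{E2}, then every clause is true, and she pays at most $uc+3c+2c=S$. If she does, she pays at most $(u-1)c+3c+3c=S$.

Now let $\Phi$ be false. Since $N>S$, we may assume that P1 never pays $N$. At \st{A1} she then picks $F$ or $X$, and P2 names the other. At \st{A2} she must pick $X$, and he names $T$ or $F$ according to a strategy that falsifies $\Phi$. At \st{E1} she picks $T$ or $F$, and he names the other, so she pays $c$ at \st{E2}. At \st{E2}, \st{B} and \st{W} he names $X$. Thus every variable receives a value, P2 controls the universal ones, and some clause is false.

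At \st{Z} she picks $T$ or $X$, and he names the other. At \st{C1} she picks $M$ or $X$, and he names the other. At \st{C2} she must pick $X$, and he names $M$ if the clause is false and $T$ otherwise. At \st{C3} and \st{R} he names $X$. Each true clause costs her $2$ and each false clause costs her $3$, so she pays more than $uc+3c+2c=S$.
\end{proof}

Next we turn the toll game into a position. Let $k$ be the least positive integer with $2^k\ge64k(NJ+k)$, and put
\[
Q=2^k,\qquad K=2k,\qquad L=2JQ,\qquad m=L+1+NJ+S,
\]
\[
\rho_\sigma=Q/2+4(J+1-\sigma)\qquad(1\le\sigma\le J).
\]
Then $Q=O(NJ\log(NJ))$, and the choice of $k$ gives
\begin{equation}\label{sizes}
2m<2^K,\qquad \rho_1+1+NJ+S\le Q,\qquad K(16NJ+2K+3)\le Q/2 .
\end{equation}
Types will now be colors, with
\[
M=k,\qquad T=K,\qquad F=K+1,\qquad X=K+2 .
\]
For $t\in\{T,F,X\}$, a stack of \emph{type $t$ on level $e$} has height $2^t-1-e$. Adding a token lowers its level by one. It shows $\nu(e)$ when $0<|e|<2^K$, and it shows $t$ when $e=0$.

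Station $\sigma$ is assigned the level
\[
e_\sigma=\begin{cases}
(2J-2\sigma+1)Q+\rho_\tau+1 &\text{if it is a station \st{W} with partner $\tau$,}\\
(2J-2\sigma+1)Q+\rho_\sigma &\text{if it is any other station of Part I,}\\
\rho_\sigma &\text{if it is in Part II.}
\end{cases}
\]
Thus $L>e_1>\dots>e_J>Q/2$. Each station $\tau$ of Part II also has a \emph{source level}. This is $e_\sigma-1$ if $\tau$ is a station \st{R} with partner $\sigma$, and $Q+\rho_\tau$ otherwise. Two properties follow directly.
\begin{enumerate}
\item[(L1)] The source level of $\tau$ exceeds $Q$ and is congruent to $Q+\rho_\tau$ modulo $2Q$.
\item[(L2)] The station levels, the levels just below them, and the source levels all have residues modulo $Q$ strictly between $Q/2$ and $Q-1$. Two distinct such levels have the same residue only if they are the level of a station of Part II and its source level.
\end{enumerate}

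The position $s(\Phi)$ consists of the following stacks:
\begin{enumerate}
\item[(a)] one stack of type $T$ and one of type $F$, both on level $L$;
\item[(b)] for each station and each $t\in\{T,F,X\}$, exactly $2(N+a)$ stacks of type $t$ on the level of the station, where $a$ is the toll of $t$;
\item[(c)] for each station \st{C1}, \st{C2} or \st{C3}, exactly $2(N+a)$ stacks of type $T$ on its source level, where $a$ is the toll of $M$;
\item[(d)] one stack of height $2^K$, and $2m$ empty stacks;
\item[(e)] $2m$ stacks of height $2^{K+3}-1$, and $2m$ of height $2^{K+4}-1$.
\end{enumerate}
In the copying game of length $m$, the stack of height $2^K$ produces the same colors as an empty stack. We treat it as empty in the next two lemmas.

\begin{lemma}\label{false}
If $\Phi$ is false, then P2 wins the copying game of length $m$ on $s(\Phi)$.
\end{lemma}

\begin{proof}
P2 answers a move on a stack of (d) or (e) on another such stack of the same height. There are enough empty stacks for this, and every other height among these stacks occurs an even number of times. So we only need to consider the stacks of (a), (b) and (c). A \emph{group} is the set of stacks that currently have a given type and level.

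\smallskip
\emph{The strategy.} When exactly $Q$ rounds remain, P2 \emph{relabels} every stack then on the source level of a station $\tau$ as a stack of type $M$ on level $\rho_\tau$. By (L1), its height is congruent to $Q-1-\rho_\tau$ modulo $2Q$. For the rest of the game it therefore shows $\nu(e)$ on a level $e\ne0$, and it shows $k=M$ on level $0$, as its new label suggests.

P2 always answers on the level on which P1 has played. Hence each level holds an even number of stacks after every round, and relabeling preserves this. If the group in which she played has another stack, he answers on such a stack. Otherwise we call the round a \emph{step}. In the first step on a station level he answers with the type named by his strategy in Lemma~\ref{toll}, provided that the earlier first steps at stations form a play of that strategy, her move continues this play, and the named type is available. In every other step he answers in another group of odd size on that level. Such a group exists, because her group had size one.

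All these answers are legal, except for a step on level $0$. Suppose, for a contradiction, that such a step occurs.

\smallskip
\emph{Counting rounds.} Initially only level $L$ has groups of odd size. Neither relabeling nor a round that is not a step creates such a group, and a step on level $e$ changes parities only on levels $e$ and $e-1$. So there are steps on all the levels $L,L-1,\dots,0$, and their first steps occur in this order. Call all rounds other than these $L+1$ first steps \emph{extra}. There are at most $NJ+S$ extra rounds.

The first step on a level $e\ge Q$ is followed by at least $Q$ rounds, so it precedes the relabeling. The first step on a level $\rho_\tau$ begins with at most $m-(L-\rho_\tau)\le Q$ rounds left, by \eqref{sizes}, so it follows the relabeling.

\emph{Charge} to each station the extra rounds played on its level and, in Part II, on its source level. No round is charged twice. The \emph{stock} of type $T$, $F$ or $X$ at a station consists of the stacks of that type put there by (b). In Part II, the stock of type $M$ consists of all stacks that stand on the source level at some time before the relabeling, except for the two that leave in the first step on that level.

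Suppose that P1 plays type $t$, with toll $a$, in the first step at a station. This type is listed there, since type $M$ only occurs below level $Q$. We claim that at least $N+a$ rounds are charged to the station before this step. At that moment, each stack in the stock of type $t$ is either in her group, which has size one, or has left in a charged round. As a round moves two stacks, it suffices to show that a stock with toll $a$ has at least $2(N+a)$ stacks.

For $T$, $F$ and $X$ this holds by (b). For $M$ at \st{C1}, \st{C2} or \st{C3} it holds by (c), because the first step on the level above the source level brings two more stacks. For $M$ at \st{R}, apply the claim, already proved in Part I, to the partner. At least $N+w+1$ rounds are played there up to and including its first step, and they bring at least $2(N+w)+2$ stacks to the source level. This proves the claim.

Every station is thus charged at least $N$ rounds, and there are two consequences.
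\begin{enumerate}
\item[(i)] The tolls of the types that P1 plays in the first steps at the stations add up to at most $S$.
\item[(ii)] No station loses its entire stocks of two types. Otherwise at least $4N-2$ stacks would leave in its charged rounds, so it would be charged at least $2N-1=N+S+1$ rounds.
\end{enumerate}

\smallskip
\emph{Recovering the toll game.} No level has a second step. Indeed, consider the earliest second step, say on level $e$. Just before its first step, this level had exactly two groups of odd size, either the initial ones or those created by the only step on level $e+1$. If P2 had answered in the second of these, no odd group would have remained. So $e$ is a station level, and he answered with a third type. The first step emptied the group of P1 and left two other groups odd. The second step empties one of these, contrary to (ii).

Hence each level has one step, and between stations the two odd types pass down unchanged. At a station, the type that P2 wants to name is available, again by (ii). By induction, the steps at the stations form a play of the toll game from $\{T,F\}$ in which he follows Lemma~\ref{toll}. So the tolls add up to more than $S$, contrary to (i).
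\end{proof}

For the converse we must allow P2 to answer on any stack that shows the right color, whatever its level.

\begin{lemma}\label{true}
If $\Phi$ is true, then P1 wins the copying game of length $m$ on $s(\Phi)$.
\end{lemma}

\begin{proof}
P1 never plays on the stacks of (e). No other stack can show the color $K+3$ or $K+4$ during the game, so P2 cannot use them either, and we discard them.

For $e\ge1$, let $\pi(e)$ be the least power of $2$ greater than $e$. A stack of height $x$ is \emph{aligned at $e$} if $\pi(e)\mid x+1+e$, and its \emph{type at $e$} is then $\nu(x+1+e)$. In this proof, types are always meant in this sense. A stack that (a), (b) or (c) places on level $e$ is aligned at $e$ with its original type. When a stack aligned at $e$ receives a token, it becomes aligned at $e-1$ with the same type. The \emph{residue} of a stack is $(-1-x)\bmod Q$. For $e\ge Q/2$, a stack aligned at $e$ has residue $e\bmod Q$. We need two observations about $e\le L$.
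\begin{enumerate}
\item[(O1)] A stack that was placed on a level $e'<e$ and has not moved is not aligned at $e$. This is because $x+1+e\equiv e-e'\not\equiv0\pmod{\pi(e)}$.
\item[(O2)] If a stack is aligned at $e'>e$, then $\nu(x+1+e)=\nu(e'-e)$, because $0<e'-e<\pi(e')$. So stacks aligned at a common $e'>e$ are either all unaligned at $e$, or all aligned at $e$ with the same type.
\end{enumerate}

P1 plays in phases $e=L,L-1,\dots,Q/2+1$. Phase $e$ begins with a front of two stacks that are aligned at $e$ and have different types; the first front is (a). All other stacks are \emph{resting}. She plays only on stacks aligned at $e$. The phase ends as soon as the two stacks played in a round have different types, and these two form the next front. We say that P2 \emph{strays} if he answers on a stack that is not aligned at $e$. Assume for now that he always answers and never strays.

\smallskip
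\emph{The resting stacks.} Her strategy, given below, will make each phase that is not at a station last one round. Assuming this for the earlier phases, we determine the resting stacks that are aligned at $e$.

By (O1), stacks placed below level $e$ are untouched and unaligned. Call a resting stack \emph{new} if it was placed on level $e$ or was moved in phase $e+1$. New stacks occur only on the levels listed in (L2). The remaining resting stacks are \emph{old}. An old stack is either empty, or was left behind in an earlier phase in which it was aligned. A stack can be left behind only in a phase that has an aligned resting stack. So the residue of an old stack is $Q-1$ or is the residue of an earlier level listed in (L2). By (L2), old and new stacks share a residue only at a station of Part II.

We claim that all old stacks of a given residue are aligned at some common $e'>e$. For the empty stacks we can initially take $e'=2^K-1$. Suppose that the claim holds at phase $e$. If one old stack is aligned at $e$, then by (O2) all old stacks of its residue are, and they have a single type.

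Now let $e=\rho_\tau$ be a station level of Part II. Old stacks of residue $\rho_\tau$ first arise at its source level. In a one-round phase two stacks arrive and two leave, so the number of these old stacks equals the number of new stacks at the source level. Any exchange since then took place in a phase $e''>Q$, between stacks whose heights are congruent modulo $\pi(e'')\ge2Q$. By (L1), all their heights are therefore congruent to $Q-1-\rho_\tau$ modulo $2Q$. So they are all aligned at $\rho_\tau$ with type $M$.

Thus, whenever a stack is left behind in phase $e$, all old stacks of its residue are aligned at $e$, and the claim persists. We obtain the following description.
\begin{itemize}
\item Away from the stations, all aligned resting stacks have a single type. They are old stacks, or stacks from (c), or the pairs that P1 has just cleared at a station.
\item At a station, the aligned resting stacks are those from (b), together with stacks of type $M$ in Part II. The latter are as many as the new stacks at the source level.
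\end{itemize}

\smallskip
\emph{The strategy.} Away from the stations, P1 keeps in the front the type $t$ that she picked last, initially $T$. If no aligned resting stack has type $t$, she plays on the front stack of type $t$, and P2 must answer with another type. Otherwise she plays on the other front stack, and he must answer with type $t$. Either way the phase lasts one round and $t$ stays in the front.

At a station she picks a type $t$ by Lemma~\ref{toll}, regarding the other type with which the front arrives as named by P2. This is a legal play of the toll game, since all types at levels $e\ge Q$ exceed $M$. Let $a$ be the toll of $t$. The number of aligned resting stacks of type $t$ is $2b$ for some $b\le N+a$. For $M$ at a station \st{R}, this holds because she cleared at most $N+w$ pairs at the partner. In all other cases it follows from (b) and (c). She plays on aligned stacks of type $t$ until P2 answers with another type. There are $2b+1$ such stacks, so she clears at most $b$ pairs, and the phase lasts at most $N+a+1$ rounds.

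Her tolls add up to at most $S$. Phases $L,\dots,e$ therefore last at most $L-e+1+NJ+S$ rounds, and
\begin{equation}\label{time}
\text{at least $e$ rounds remain after each round of phase $e$.}
\end{equation}

After the last phase, the front stacks are aligned at $Q/2$ and have different types, both at least $k$. By (L2), every resting stack has residue greater than $Q/2$. P1 now plays $Q/2+1$ times on one front stack, as \eqref{time} allows. The color of her last token is the type of that stack. Before his last answer, P2 has added at most $Q/2$ further tokens. This is too few to make a resting stack show a color $k$ or greater, and the only such color that the other front stack can show is its own type. So he cannot copy.

\smallskip
\emph{If P2 strays.} Suppose that he first strays in phase $e$, answering a move on height $x$ by a move on height $z$. Put $j=\nu(x-z)$. Then $2^{j+1}\mid\pi(e)$, so $2^j\le e$ and $j<K$. By (CF3), $\nu(e)=\nu(x+1)<j$.

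In the initial position, every nonzero class modulo $\pi(e)$ is even. Each earlier round moved two stacks that were congruent modulo $\pi(e)$, so this was still true before the present round. Hence the nonzero class of $x+1$ modulo $2^{j+1}$ was even. Her stack has entered this class, his has not, and by (CF2) no stack has left it. So it is now odd.

Its distance in Lemma~\ref{odd} is $d=e\bmod 2^j$. The number $e-d$ is the largest multiple of $2^j$ not exceeding $e$, and it is positive. As $e>Q/2$ and $Q/2$ is a power of $2$, we have $e-d\ge Q/2$.

There are at most $16NJ+2$ stacks in (a), (b) and (c). Before straying, P2 could use an empty stack only in the phases of the form $2^i-1$, once in each. So at most $16NJ+K+3$ stacks are now nonempty. By Lemma~\ref{odd} and \eqref{sizes}, P1 wins within
\[
d+K(16NJ+2K+3)\le d+Q/2\le e
\]
further rounds, and \eqref{time} shows that she has them.
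\end{proof}

It remains to put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{main}]
The {\sc building} stage lasts $r$ moves, and the {\sc nim} stage lasts at most $n$ moves. For unary input, a depth-first search of the game tree therefore needs only polynomial space, in normal and in mis\`ere play.

For hardness, map $\Phi$ to the position $(s(\Phi);2m)$. It has $O(JQ)$ stacks, each of height less than $16Q^2$, so it can be written in unary in polynomial time. All stacks are matched in pairs except for three, and
\[
(2^K-1-L)\oplus(2^{K+1}-1-L)\oplus2^K=0 .
\]
Hence the Nim-sum is $0$. In particular an even number of tokens has been placed, and P1 is to move. Also $2m<\ell$, so (1)--(3) hold.

The colors $0$, $K+3$ and $K+4$ are each shown by at least $2m$ stacks. By Lemmas~\ref{copy}, \ref{false} and~\ref{true}, P1 wins $(s(\Phi);2m)$ if and only if $\Phi$ is true. Some stack already has height at least $2$, so by Theorem~\ref{bouton} the winner is the same in mis\`ere play.
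\end{proof}

\section{Discussion}

The failures of high and low play reported in \cite{DDHL} cannot be repaired by any efficient rule that works from all positions, unless $\mathrm{P}=\mathrm{PSPACE}$. The same applies when $\ell$ is even, since our proofs remain valid after adding any number of empty stacks to (d). Three is also the least number of unmatched stacks for which hardness can occur with Nim-sum $0$ and an even number of stacks, if empty stacks are not counted. With fewer, all stacks can be paired, and P2 wins by mirroring.

Theorem~\ref{main} says nothing about the empty board, so it does not bear on the conjecture of \cite{DDHL}. Our positions are reachable from the empty board, but we do not claim that they arise in optimal play. The number of stacks also has to grow. For fixed $\ell$, at most $(r+1)^\ell$ {\sc building} positions can follow $(s;r)$, and backward induction takes time polynomial in the unary input. For binary input the theorem gives PSPACE-hardness, but the game may then last exponentially long, and our upper bound does not apply. We end with three questions.
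\begin{enumerate}
\item Is {\sc building nim} in PSPACE when the heights and $r$ are written in binary?
\item For fixed $\ell$ and binary input, can the winner be found in polynomial time?
\item Our hard positions have fewer unused tokens than stacks. Is there a constant $C$ such that, for even $n$ and odd $\ell\ge5$, P1 wins from every position with $r\ge C\ell$?
\end{enumerate}

\end{document}
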